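# False Discovery Rate Control Under Sequential Exchangeability: Sharp Limits For The Mirror Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PLIS procedure of Zhao and Sun controls the false discovery rate (FDR) for every working model, because each null test score is exchangeable with its calibration score given all other scores. We determine what happens when exchangeability holds only given the *earlier* scores, as it does when the forward pass of the working model sees raw data. The null signs remain independent fair coins, but the guarantee is lost. If the threshold is chosen among $L$ fixed values and the number $m$ of hypotheses is unrestricted, the worst-case FDR at nominal level $\alpha$ is within $4\alpha$ of $\min\{1,\alpha\log_2L\}$. If $\log L$ and the offset in the mirror estimate are proportional to $m$, the worst case converges to the value of an explicit rate–distortion problem. A corrected rule controls the FDR in finite samples, and its level is asymptotically optimal as $L\to\infty$ with offset proportional to $\log L$. For unrestricted thresholds we find the first-order worst-case inflation in two narrower classes. It is $k/2$ when only $k$ earlier observations are unmasked, and $\frac12\log_2\log m$ for Gaussian forward scores with bounded prior log-odds and $\alpha\ge2/m$, in each case until the FDR reaches one.

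## 1 Introduction

When hypotheses are ordered in time or along a genome, neighbouring observations help to tell signals from noise. Using them also makes each test statistic depend on the others, which can invalidate an FDR analysis. This article asks how much of that dependence a mirror process can tolerate. We first recall the role of masking, then describe a natural relaxation and summarize our results.

### 1.1 Masking and pairwise exchangeability

The pseudo local index of significance (PLIS) procedure of Zhao and Sun (2023) pairs each observation $X_i$ with a null draw $Y_i$. It forms a baseline value $W_i=h(X_i,Y_i)$, where $h$ is symmetric. A working model, such as a hidden Markov model (HMM), then scores $X_i$ and $Y_i$ with every other observation replaced by its baseline value. Call these scores $s_i^X$ and $s_i^Y$, and put
$$S_i=s_i^X\wedge s_i^Y,\qquad \varepsilon_i=\operatorname{sign}(s_i^Y-s_i^X),\qquad R^\pm(t)=\#\{i:S_i\le t,\ \varepsilon_i=\pm1\}.$$
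PLIS takes the largest threshold $t$ with $1+R^-(t)\le\alpha R^+(t)$ and rejects the units counted by $R^+(t)$.

Masking makes each null pair of scores exchangeable given all other scores. The null signs are then independent fair coins given the whole ranking. FDR control follows from the Selective SeqStep+ theory of Barber and Candès (2015), whatever the working model.

### 1.2 Unmasking the past

Suppose that unit $i$ is scored with the raw values $X_1,\dots,X_{i-1}$ on its left and baseline values on its right. Each null pair is still exchangeable given the earlier scores. The null signs are still independent and fair. At every fixed threshold, the difference between the positive and negative null counts is a martingale in $i$.

These properties do not suffice. Let all hypotheses be null and take
$$S_i=\tfrac12+\sum_{j<i}\varepsilon_j2^{-j-1}.\tag{1}$$
Define $S_{m+1}$ by the same formula. Then $S_{m+1}-S_i$ has sign $\varepsilon_i$, so every positive unit ranks ahead of every negative unit. The FDR equals $\mathbb P\{\mathrm{Bin}(m,1/2)\ge1/\alpha\}$, which exceeds $0.98$ for $m=60$ and $\alpha=0.05$.

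This is the classical bisection argument for thresholds (Littlestone, 1988; Ben-Eliezer and Yogev, 2020). It uses exponentially many thresholds, a long memory and exact placement of scores. The question is what remains when these resources are limited, and what a repair must cost.

### 1.3 A preview of the results and contributions

We obtain matching upper and lower bounds for each limitation.

1. **Few thresholds.** With $L$ thresholds and unrestricted $m$, the worst-case FDR is $\min\{1,\alpha\log_2L\}$ up to $4\alpha$. Under the global null we find it exactly (Theorem 1).
2. **Large offsets.** Replace the "$1+$" by "$c+$". When $c$ and $\log L$ are proportional to $m$, the limiting worst case is the value of a rate–distortion problem (Theorem 2).
3. **The optimal repair.** Dividing the level by an explicit factor restores finite-sample control. When $L\to\infty$ and $c$ is proportional to $\log L$, this factor is asymptotically the smallest possible (Theorem 3).
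4. **Short memory or bounded influence.** With unrestricted thresholds, the first-order inflation is $k/2$ for memory $k$. It is $\frac12\log_2\log m$ for Gaussian forward scores with bounded prior log-odds and $\alpha\ge2/m$ (Theorems 4 and 5).

Earlier counterexamples for mirror rules include those of Zhang (2026), several of which rely on blocks of null scores being positive together. In all our examples the null signs are independent, and only the ranking depends on them.

Our results concern the worst case over working models, which is the kind of guarantee PLIS offers. They do not assert large inflation for any particular fitted HMM, and they leave the validity of fully masked PLIS untouched.

### 1.4 Organization

Section 2 gives the setting, the corrected procedure and the main theory. Section 3 treats the two narrower classes and discusses related work. All proofs are in the Supplementary Material. Logarithms are natural unless a base is shown.

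## 2 The Mirror Process With Sequentially Exchangeable Scores

We define the class of scores in Section 2.1 and the worst-case problem in Section 2.2. Section 2.3 gives the corrected procedure, and Section 2.4 states the theorems.

### 2.1 A class of sequential scores

Fix the set $\mathcal H_0\subseteq\{1,\dots,m\}$ of true nulls. A unit with tied scores plays no part in the decision. We give it $S_i=\infty$ and an independent fair sign, and call it *discarded*.

A *sequential design* is a law for $(S_i,\varepsilon_i)_{i\le m}$, adapted to a filtration $(\mathcal F_i)_{i\ge0}$, such that
$$S_i\text{ is }\mathcal F_{i-1}\text{-measurable},\qquad \mathbb P(\varepsilon_i=1\mid\mathcal F_{i-1})=\tfrac12\qquad(i\in\mathcal H_0).\tag{2}$$
Condition (2) holds whenever each null pair $(s_i^X,s_i^Y)$ is exchangeable given the earlier pairs. To see this, let $\mathcal F_{i-1}$ contain the earlier pairs and signs together with the unordered $i$th pair.

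**Example 1. Forward PLIS.** As in Zhao and Sun (2023), let the $X_i$ be independent given the states, with null law $F_0$. Let the $Y_i$ be independent draws from $F_0$. Define
$$s_i(x)=g_i(X_1,\dots,X_{i-1},x,W_{i+1},\dots,W_m),\qquad s_i^X=s_i(X_i),\quad s_i^Y=s_i(Y_i),$$
where $g_i$ may depend on $\mathbf W$, as in their Lemma 1. Then (2) holds when $\mathcal F_i$ contains all the unordered pairs $\{X_j,Y_j\}$ and the first $i$ observations and signs.

Every design in the lower bounds of Theorems 1–4 arises in this way. Take $F_0$ uniform on $(-1,1)$ and the non-null observations uniform on $(2,3)$. Let $h$ select the argument of larger absolute value, as in PLIS. To give unit $i$ a desired value $S_i=\sigma_i$, set $s_i(x)=\sigma_i+\mathbb I(x\ne W_i)$. To discard it, take $s_i$ constant. A retained unit is positive exactly when $X_i=W_i$, so $\sigma_i$ can be any function of the earlier signs. Auxiliary randomness can be read from a null $W_i$, which is independent of the signs. ∎

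**Example 2. Dependent observations.** Suppose that the $i$th null hypothesis specifies the law of $X_i$ given all earlier data. Draw $Y_i$ from that law, conditionally independently of $X_i$. Score both with one function chosen from the earlier data. Then (2) holds without any independence assumption on the $X_i$. ∎

### 2.2 Problem formulation

Let $\alpha\in(0,1)$ and $c>0$, and fix a set $\mathcal T$ of $L$ real thresholds. A threshold $t$ *passes* if
$$c+R^-(t)\le\alpha R^+(t).\tag{3}$$
The rule $\mathrm{Mirror}(\alpha,c,L)$ rejects the positive units with $S_i\le\tau$, where $\tau$ is the largest passing threshold in $\mathcal T$. It rejects nothing if none passes. We write $L=\infty$ when every finite observed $S_i$ may serve as a threshold, so that PLIS uses $\mathrm{Mirror}(\alpha,1,\infty)$.

The false discovery proportion (FDP) is the fraction of rejections that lie in $\mathcal H_0$, or zero if there are no rejections. The FDR is its mean. Our object of study is
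$$F_m(\alpha,c,L)=\sup\ \mathrm{FDR}\{\mathrm{Mirror}(\alpha,c,L)\},\qquad F(\alpha,c,L)=\sup_mF_m(\alpha,c,L),$$
where the first supremum is over all $\mathcal H_0$ and all sequential designs with $m$ units. The locations of the thresholds do not affect these quantities. Under pairwise exchangeability, both would be at most $\alpha$ for $c\ge1$.

### 2.3 A corrected procedure

For $\lambda>0$ and finite $L$, define
$$\psi(\lambda)=\log(2-e^{-\lambda}),\qquad \Gamma(\lambda)=\frac{\lambda}{\psi(\lambda)},\qquad \kappa(c,L)=\int_0^1\Gamma\Big(\frac{\log(L/u)}c\Big)\,du.$$
The function $\Gamma$ is the constant in the simultaneous FDP bound of Katsevich and Ramdas (2020). The corrected procedure has three steps.

1. Fix $c$ and $\mathcal T$ before seeing the data.
2. Compute any scores that satisfy (2).
3. Apply $\mathrm{Mirror}(\alpha/\kappa(c,L),c,L)$.

We have $\Gamma(\lambda)=1+\lambda+O(\lambda^2)$ as $\lambda\to0$, and $\kappa(c,L)\to1$ when $(1+\log L)/c\to0$. The relative correction therefore vanishes if $c$ is large compared with $1+\log L$ and small compared with $\alpha R^+(\tau)$.

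### 2.4 Theory

We begin with the uncorrected rule. Let $p(\alpha,c)$ be the probability that an infinite sequence of fair coin tosses ever satisfies $c+\#\text{tails}\le\alpha\cdot\#\text{heads}$.

**Theorem 1.** *Let $\alpha\in(0,1)$, $c>0$ and $1\le L<\infty$.*

*(a) Under the global null, the supremum of the FDR of $\mathrm{Mirror}(\alpha,c,L)$ over all $m$ and all sequential designs equals $1-\{1-p(\alpha,c)\}^L$.*

*(b) $\big|F(\alpha,1,L)-\min\{1,\alpha\log_2L\}\big|\le4\alpha$.*

*(c) $F(\alpha,c,L)>\alpha$.*

By part (a), $L$ nested thresholds can behave like $L$ independent experiments, and never worse. By part (c), no fixed offset alone restores control, even with a single threshold.

The constructions for (a) and (b) spend fresh hypotheses on each threshold. The next theorem treats the opposite regime, in which thresholds far outnumber hypotheses. For $a,b\ge0$, with $0\log0=0$, let
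$$J(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},\qquad I_\pi(v,d)=J(v,d)+J\Big(\frac\pi2-v,\frac\pi2-d\Big).$$
Here $\pi$ stands for the proportion of nulls. The numbers of positive and negative nulls below the threshold are $vm$ and $dm$. Thus $I_\pi(v,d)/\pi$ is the mutual information between the sign of a null and the event that it lies below the threshold.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $m\to\infty$ with $c/m\to\gamma\in(0,\alpha)$ and $(\log L)/m\to\rho\in(0,\infty]$. Then $F_m(\alpha,c,L)$ converges to*
$$\mathcal V(\alpha,\gamma,\rho)=\max\Big\{\frac v{v+1-\pi}:\ I_\pi(v,d)\le\rho,\quad \gamma+d\le\alpha(v+1-\pi)\Big\},\tag{4}$$
*where $0\le\pi\le1$ and $0\le v,d\le\pi/2$. Moreover, any rule that always makes at least as many rejections as $\mathrm{Mirror}(\alpha,c,L)$ has worst-case FDR at least $\mathcal V(\alpha,\gamma,\rho)-o(1)$.*

A choice among $L$ thresholds carries $\log L$ nats of information, and a sequential design can spend essentially all of it on sorting null signs. For example, if $\rho\ge\log2$ and $\gamma\le\alpha/2$, then $(\pi,v,d)=(1,\frac12,0)$ is feasible and $\mathcal V=1$. With unrestricted thresholds, even the offset $\alpha m/2$ gives no protection.

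**Theorem 3.** *Fix $\alpha\in(0,1)$.*

*(a) For all $c>0$ and finite $L$, $F(\alpha,c,L)\le\alpha\kappa(c,L)$. Hence the procedure of Section 2.3 controls the FDR at level $\alpha$ for every sequential design.*

*(b) If $L\to\infty$ and $(\log L)/c\to\lambda\in(0,\infty)$, then*
$$\kappa(c,L)\to\Gamma(\lambda),\qquad F(\alpha,c,L)\to\min\{1,\alpha\Gamma(\lambda)\}.$$

*(c) In the regime of (b), fix $\alpha'\in(\alpha/\Gamma(\lambda),1)$. For all large $L$, any rule that always makes at least as many rejections as $\mathrm{Mirror}(\alpha',c,L)$ has FDR above $\alpha$ for some sequential design with $O(\log L)$ units.*

Part (a) comes from a union bound over thresholds, which might be expected to be wasteful for nested rejection sets. Parts (b) and (c) show that its constant is asymptotically exact. In fact, none of the upper bounds in Theorems 1–3 uses nesting, while all the lower bounds are attained by thresholds.

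## 3 Extensions And Connections To Existing Works

We now return to the rule $\mathrm{Mirror}(\alpha,1,\infty)$ used by PLIS and restrict the working model instead. Section 3.1 limits its memory and Section 3.2 limits its influence on each score. Section 3.3 compares the results with earlier work.

### 3.1 Unmasking $k$ neighbours

A sequential design has *memory $k$* if, conditionally on $\mathcal F_0$, there are independent fair signs $(\omega_i)_{i\in\mathcal H_0}$ with the following property. For each null $i$, both $S_i$ and $\varepsilon_i\omega_i$ are functions of $\{\omega_j:j\in\mathcal H_0,\ i-k\le j<i\}$.

This covers Example 1 when only $X_{i-k},\dots,X_{i-1}$ are unmasked. There we condition on the unordered pairs and the non-null data, and $\omega_i$ records which member of the $i$th pair is $X_i$.

**Theorem 4.** *Let $F^{(k)}(\alpha)$ be the supremum of the FDR of $\mathrm{Mirror}(\alpha,1,\infty)$ over all $m$ and all designs with memory $k$. There is an absolute constant $C$ such that, for all $k\ge2$ and $\alpha\in(0,1)$,*
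$$\big|F^{(k)}(\alpha)-\min\{1,\alpha k/2\}\big|\le C\alpha\sqrt{k\log k}.$$

The bound is uniform in $m$. A long sequence contains windows in which all $k$ signs are positive, but no design can exploit them to raise $k/2$ to $k$.

### 3.2 Gaussian forward scores

Let the pairs $(X_i,Y_i)$ be independent, with $X_i,Y_i$ independent $N(0,1)$ variables for null $i$. A two-state working model with emissions $N(0,1)$ and $N(\mu,1)$, $\mu>0$, has forward scores of the form
$$s_i(x)=\big[1+\exp\{a+\mu(x+b_i)\}\big]^{-1}.\tag{5}$$
Here $a$ is a constant and $b_i$ reflects the predicted log-odds of a signal. We let $b_i\in[0,\delta]$ be any function of the earlier pairs. The past can now shift a score only by a bounded amount, and fresh Gaussian noise prevents exact placement.

**Theorem 5.** *Fix $\delta>0$. Let $F_m^\delta(\alpha)$ be the supremum of the FDR of $\mathrm{Mirror}(\alpha,1,\infty)$ over the scores (5), all $\mathcal H_0$ and all non-null distributions. As $m\to\infty$, uniformly over $2/m\le\alpha<1$,*
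$$F_m^\delta(\alpha)=\min\Big\{1,\frac\alpha2\log_2\log m\Big\}+O(\alpha\log\log\log m).$$

For fixed $\alpha$, the worst-case FDR therefore tends to one, although very slowly, however small $\delta$ is. The lower bound uses a working model that lowers its prior odds once, at a stopping time.

### 3.3 Comparison with related work

*Adaptive orderings.* AdaPT (Lei and Fithian, 2018) and adaptive knockoffs (Ren and Candès, 2023) keep exact control by revealing a sign only after its unit has left the candidate set. The interactive bounds of Katsevich and Ramdas (2020) reveal signs in the order in which units join the rejection path. Under (2), the order of revelation is unrelated to the ranking. Lemma 1 below is their exponential martingale, and Theorem 3(a) follows from it by a union bound. The matching lower bounds are what we add.

*Limits of mirror rules.* Rajchert and Keich (2022) study the necessity of the "$+1$" when the usual coin-flip property holds. Li and Candès (2021) bound the FDR of Selective SeqStep+ for dependent $p$-values, and Zhang (2026) gives counterexamples for dependent null scores. We know of no earlier sharp FDR bounds under (2).

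*Learning and information theory.* Uniform deviations under adaptive sampling are governed by the Littlestone dimension (Alon et al., 2021), which is about $\log_2L$ for $L$ thresholds. That theory determines additive errors up to constant factors, whereas the FDR involves a ratio and we identify the constants. The construction for Theorem 2 uses posterior matching (Horstein, 1963; Shayevitz and Feder, 2011). Shayevitz (2010) applied this idea to lossy compression with feedforward, and Weissman and Merhav (2003) connected sequential prediction with rate–distortion theory. Lemma 3 is a version of this coding result for a fixed grid of thresholds, and we prove it directly.

---

# Supplementary Material

Let $V^\pm(t)$ be the number of nulls counted by $R^\pm(t)$, and put $q=\lceil1/\alpha\rceil$. By (3),
$$\mathrm{FDP}\le\alpha M,\qquad M=\sup_t\frac{V^+(t)}{c+V^-(t)},\tag{6}$$
where the supremum is over the permitted thresholds. To *place* a unit at $t$ means to set $S_i=t$. In the constructions for Theorems 1–4, non-nulls come last and have positive signs.

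## A Proofs For Results in Section 2

### A.1 Two elementary lemmas

**Lemma 1.** *For a sequential design, a fixed $t$ and $\lambda>0$,*
$$\mathbb E\exp\{\psi(\lambda)V^+(t)-\lambda V^-(t)\}=1.$$

*Proof.* Write the exponential as a product over nulls. By (2), the $i$th factor has conditional mean $1$ if $S_i>t$, and $(e^{\psi(\lambda)}+e^{-\lambda})/2=1$ otherwise. ∎

**Lemma 2.** *Let $c=1$ and let $r\ge1$ be an integer. Suppose that exactly $(q-r)_+$ non-nulls are retained, all of them positive. Suppose also that some permitted threshold admits all of them, at least $r$ positive nulls and no negative unit. Then*
$$\mathrm{FDP}\ge\min\{1,r/q\}\ge\min\{1,\alpha r\}-\alpha.\tag{7}$$

*Proof.* That threshold passes, so there are at least $\max\{q,r\}$ rejections. At most $(q-r)_+$ are non-null, which gives the first inequality. The second is clear for $r\ge q$. For $r<q$, we have $\alpha r-r/q=(r/q)(\alpha q-1)\le\alpha$. ∎

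### A.2 Proof of Theorem 3(a)

If $V^+(t)\ge\Gamma(\lambda)\{c+V^-(t)\}$, then $\psi(\lambda)V^+(t)-\lambda V^-(t)\ge\lambda c$. Lemma 1, Markov's inequality and a union bound give
$$\mathbb P\{M\ge\Gamma(\lambda)\}\le Le^{-\lambda c}.$$
Hence the upper $u$-quantile of $M$ is at most $\Gamma(\log(L/u)/c)$. Integrating over $u\in(0,1)$ gives $\mathbb EM\le\kappa(c,L)$, and (6) completes the proof. ∎

Since $\log(1+x)\ge x\log2$ on $[0,1]$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we also have
$$\Gamma(\lambda)\le\frac{1+\lambda}{\log2},\qquad \kappa(1,L)\le\frac{2+\log L}{\log2}\le\log_2L+3.\tag{8}$$

### A.3 Proof of Theorem 1

Write the thresholds as $t_1<\dots<t_L$.

**(a) Upper bound.** Let $w(v,d)$ be the probability that fair tosses, started from $v$ heads and $d$ tails, never satisfy $c+\#\text{tails}\le\alpha\cdot\#\text{heads}$, including at the start. Then $w(0,0)=1-p(\alpha,c)$, and
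$$w(v+1,d)\le w(v,d+1),\qquad w(v,d)\le\tfrac12\{w(v+1,d)+w(v,d+1)\}.$$
The first inequality follows by coupling. The second is an equality unless the condition holds at $(v,d)$, in which case $w(v,d)=0$.

Let $V_i^\pm(t)$ be the counts among the first $i$ units, and set
$$\Pi_i=\prod_{\ell=1}^Lw\big(V_i^+(t_\ell),V_i^-(t_\ell)\big).$$
Unit $i$ changes an $\mathcal F_{i-1}$-measurable set of factors. A positive sign changes them to values $a_\ell$, and a negative sign to values $b_\ell\ge a_\ell\ge0$. We have
$$\tfrac12\Big(\prod a_\ell+\prod b_\ell\Big)\ge\prod\frac{a_\ell+b_\ell}2.$$
To check this, write $a_\ell=x_\ell-y_\ell$ and $b_\ell=x_\ell+y_\ell$ and expand. Terms of odd degree in $y$ cancel, and the others are nonnegative.

Thus $\Pi_i$ is a submartingale. Since $\Pi_m\le1$, and $\Pi_m=0$ whenever a threshold passes,
$$\mathbb P(\text{no rejection})\ge\mathbb E\Pi_m\ge\{1-p(\alpha,c)\}^L.$$

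**(a) Lower bound.** Run trials at $t_L,t_{L-1},\dots,t_1$, in that order. In trial $\ell$, place up to $n$ units at $t_\ell$, one at a time. As soon as $t_\ell$ passes, discard all remaining units. Units from earlier trials lie above $t_\ell$, so every trial starts from zero counts. The FDR is therefore $1-(1-p_n)^L$, where $p_n\uparrow p(\alpha,c)$ as $n\to\infty$.

**(b)** The upper bound follows from Theorem 3(a) and (8). The lower bound is trivial for $L<4$. Otherwise let $r=\min\{q,\lfloor\log_2L\rfloor-1\}$.

Run trials at $t_\ell$ for $\ell=2^{r+1}-1,\dots,2$. When $2^j\le\ell<2^{j+1}$, the trial places $j$ nulls at $t_\ell$ and succeeds if all are positive. Stop at the first success and let $K$ be its value of $j$. Put $K=0$ if no trial succeeds.

The trials with a given $j$ all fail with probability $(1-2^{-j})^{2^j}\le e^{-1}$. Hence $\mathbb P(K\le r-l)\le e^{-l}$ for $1\le l\le r$, and $\mathbb EK\ge r-1$.

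Append $q$ non-nulls. After a success, place $q-K$ of them at the successful threshold. Discard all unused units. Lemma 2 and the second inequality in (7) give
$$\mathrm{FDR}\ge\frac{r-1}q\ge\min\{1,\alpha r\}-2\alpha\ge\min\{1,\alpha\log_2L\}-4\alpha.$$

**(c)** Place $n_0=\lceil c/\alpha\rceil$ nulls at $t_1$. If all are positive, discard everything else, so that the FDP is one. Otherwise place $n$ further nulls at $t_1$. Then place just enough of $\lceil(c+n_0+n)/\alpha\rceil$ non-nulls there for $t_1$ to pass, and discard the rest. In this second case
$$\mathrm{FDP}=\min\Big\{1,\frac{V^+(t_1)}{\lceil\{c+V^-(t_1)\}/\alpha\rceil}\Big\}\to\alpha$$
in probability as $n\to\infty$. The FDR therefore tends to $\alpha+(1-\alpha)2^{-n_0}>\alpha$. ∎

### A.4 Proof of Theorem 2

The function $J$ is continuous, convex and homogeneous of degree one, so it is subadditive. Since $J(x,x)=0$, the quantity $I_\pi(v,d)$ is nonincreasing in $\pi$. The feasible set in (4) is compact and nonempty. On it the denominator is at least $\gamma/\alpha$, so the maximum exists.

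#### A.4.1 The upper bound

Fix a design with $N$ nulls and a threshold $t$, and let $Z_i=\mathbb I(S_i\le t)$. Consider a possible table $n(z,e)$ of counts of $(Z_i,\varepsilon_i)$ among the nulls. Let $Q(e\mid z)$ be its row proportions, with value $1/2$ in an empty row.

By (2), the product $\prod_{i\in\mathcal H_0}2Q(\varepsilon_i\mid Z_i)$ has mean one. When the observed table equals $n$, this product equals $e^{\Delta(n)}$, where
$$\Delta(n)=J\big(n(1,+),n(1,-)\big)+J\big(n(0,+),n(0,-)\big).$$
The table therefore has probability at most $e^{-\Delta(n)}$.

There are at most $(m+1)^3$ tables. Let $N^\pm$ be the total numbers of positive and negative nulls. With probability at least $1-1/(m+1)$, every permitted $t$ satisfies
$$J\big(V^+(t),V^-(t)\big)+J\big(N^+-V^+(t),N^--V^-(t)\big)\le\log L+4\log(m+1).\tag{9}$$
For $L=\infty$ this is vacuous. By Hoeffding's inequality, $|N^+-N/2|\le m^{2/3}$ with probability tending to one. Both statements are uniform over designs.

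Suppose that $\limsup F_m>\mathcal V$. Then there is $\eta>0$ such that, along a subsequence, some outcome satisfies both statements and has $\mathrm{FDP}\ge\mathcal V+\eta$. Pass to a further subsequence on which
$$\frac1m\big(N,\ V^+(\tau),\ V^-(\tau),\ R^+(\tau)-V^+(\tau)\big)\to(\pi,v,d,u).$$
Then $u\le1-\pi$ and $v,d\le\pi/2$. By (9) and (3),
$$I_\pi(v,d)\le\rho,\qquad\gamma+d\le\alpha(v+u).$$
By monotonicity in $\pi$, the triple $(1-u,v,d)$ is feasible in (4). Thus the FDP converges to $v/(v+u)\le\mathcal V$, a contradiction.

#### A.4.2 Sorting signs at the information rate

**Lemma 3.** *Fix $v,d\in(0,\frac12)$. Let $N\to\infty$ with $\liminf N^{-1}\log L>I_1(v,d)$. There are sequential designs with $N$ null units, and random thresholds $t^*\in\{1/L,2/L,\dots,1\}$, such that $V^+(t^*)/N\to v$ and $V^-(t^*)/N\to d$ in probability.*

*Proof.* Put $I=I_1(v,d)$ and $\beta=v+d$. Define
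$$Q(+\mid1)=\frac v\beta,\qquad Q(+\mid0)=\frac{1/2-v}{1-\beta},\qquad Q(-\mid z)=1-Q(+\mid z).$$
All these numbers are positive, and
$$\beta Q(e\mid1)+(1-\beta)Q(e\mid0)=\tfrac12\quad\text{for both signs }e.\tag{10}$$

*One block.* Fix $n$ and start with the density $f_0\equiv1$ on $(0,1)$. For $j=1,\dots,n$, place unit $j$ at the point $x_j$ with $\int_{x_j}^1f_{j-1}=\beta$. After seeing its sign, set
$$f_j(u)=2Q\big(\varepsilon_j\mid\mathbb I(x_j\le u)\big)f_{j-1}(u).$$
By (10), $f_j$ is a probability density whichever sign occurs. The point $x_j$ depends only on earlier signs, so (2) holds. At the end of the block, draw $U$ from $f_n$ and put $Z_j=\mathbb I(x_j\le U)$.

The joint density of $(\varepsilon_1,\dots,\varepsilon_n,U)$ is $2^{-n}f_n(u)$. Summing out the later signs shows that $(\varepsilon_1,\dots,\varepsilon_j,U)$ has density
$$2^{-j}f_j(u)=2^{-(j-1)}f_{j-1}(u)\,Q\big(\varepsilon_j\mid\mathbb I(x_j\le u)\big).$$
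By the choice of $x_j$, it follows that $\mathbb P(Z_j=1)=\beta$ and $\mathbb P(\varepsilon_j=e\mid Z_j=z)=Q(e\mid z)$. The expected numbers of positive and negative units below $U$ are therefore $nv$ and $nd$. Also,
$$\mathbb E\log f_n(U)=\sum_{j=1}^n\mathbb E\log\{2Q(\varepsilon_j\mid Z_j)\}=nI.$$

The points $x_j$ cut $(0,1)$ into at most $n+1$ open intervals, and $f_n$ is constant on each. Let $A$ be the interval containing $U$, and $|A|$ its length. Given the signs, this interval is chosen with probability $|A|f_n(U)$. The conditional entropy of the choice is at most $\log(n+1)$, so
$$\mathbb E\log\frac1{|A|}=\mathbb E\log f_n(U)+\mathbb E\log\frac1{|A|f_n(U)}\le nI+\log(n+1).\tag{11}$$
Every threshold in $A$ admits the same units of the block as $U$ does.

*Many blocks.* Choose a fixed $n$ with $I+n^{-1}\log(n+1)<\liminf N^{-1}\log L$. Run $\lfloor N/n\rfloor$ blocks, mapping each one affinely into the interval selected by its predecessor. Discard any leftover units.

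The two counts and the logarithm of the relative interval length form bounded i.i.d. vectors across blocks. By (11) and the law of large numbers, the final interval is longer than $1/L$ with probability tending to one. It then contains a grid point $t^*$. This point lies in the selected interval of every block, so $V^\pm(t^*)$ are the sums of the block counts. The law of large numbers gives the stated limits. ∎

#### A.4.3 The lower bound

Take a maximizer in (4). Because $\gamma<\alpha$, all sufficiently small triples are feasible, so $\mathcal V>0$ and the maximizer has $\pi>0$.

Multiply $(\pi,v,d)$ by $1-\eta$ for a small $\eta>0$. The first constraint becomes strict by homogeneity, and the second because $\gamma<\alpha$. After a further small perturbation, $v,d\in(0,\pi/2)$. We thus have a strictly feasible triple whose value is as close to $\mathcal V$ as we wish.

Apply Lemma 3 to $N=\lfloor\pi m\rfloor$ nulls with parameters $(v/\pi,d/\pi)$. Its hypothesis holds because
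$$I_1(v/\pi,d/\pi)=I_\pi(v,d)/\pi<\rho/\pi.$$
If $L=\infty$, use any sufficiently fine grid. Place the $m-N$ non-nulls at $0$.

By strict feasibility, $t^*$ passes with probability tending to one. The mirror rule then makes at least $V^+(t^*)+m-N$ rejections. Any rule making that many has
$$\mathrm{FDP}\ge\frac{V^+(t^*)}{V^+(t^*)+m-N},$$
and the right side converges in probability to $v/(v+1-\pi)$. This proves both lower bounds. ∎

### A.5 Proof of Theorem 3(b) and (c)

Dominated convergence and (8) give $\kappa(c,L)\to\Gamma(\lambda)$. Together with part (a), this proves the upper bound in (b).

For the lower bound, write $\psi=\psi(\lambda)$ and let $(v_0,d_0)=n_0(e^\psi/2,e^{-\lambda}/2)$ for a real $n_0>0$. Then $v_0+d_0=n_0$ and $v_0\ne d_0$, so
$$J(v_0,d_0)=\psi v_0-\lambda d_0>0.$$
Choose $n_0$ to make this equal to $\lambda$. Then $v_0=\Gamma(\lambda)(1+d_0)$.

Fix $s\in(0,1)$ and a small $\gamma>0$. Take $m=\lceil c/\gamma\rceil=O(\log L)$, so that $\rho=\lambda\gamma$. Set
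$$(v,d)=s\gamma(v_0,d_0),\qquad 1-\pi=\Big(\frac{\gamma+d}\alpha-v\Big)_+.$$
The second constraint in (4) holds by construction. Since $J(a,b)\le(a-b)^2/(a+b)$, we have $I_\pi(v,d)=s\lambda\gamma+O(\gamma^2)$. The triple is therefore feasible for small $\gamma$, and
$$\mathcal V(\alpha,\gamma,\lambda\gamma)\ge\min\Big\{1,\frac{\alpha sv_0}{1+sd_0}\Big\}.$$
Apply Theorem 2 and let $s\uparrow1$ to obtain (b).

For (c), repeat the argument with $\alpha'$ in place of $\alpha$. Choose $s$ so that the last bound exceeds $\alpha$, and use the final assertion of Theorem 2. ∎

## B Proofs For Results in Section 3

### B.1 Proof of Theorem 4

#### B.1.1 The lower bound

Let $r=\lfloor k/2-\sqrt{k\log k}\rfloor$. The claim is trivial if $r<1$. Otherwise apply (1) to $k$ nulls and place $(q-r)_+$ non-nulls at $0$. This design has memory $k$.

By Hoeffding's inequality, at least $r$ nulls are positive with probability at least $1-k^{-2}$. Lemma 2 gives
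$$\mathrm{FDR}\ge(1-k^{-2})\min\{1,r/q\}\ge\min\{1,\alpha r\}-2\alpha.$$

#### B.1.2 The upper bound

By (6), it suffices to prove $\mathbb EM\le k/2+O(\sqrt{k\log k})$. Condition on $\mathcal F_0$ and relabel the nulls $1,\dots,N$, which preserves the memory bound.

The scores now take finitely many values. Replace $\infty$ by a large finite value, and break ties by adding sufficiently small independent continuous noise. Neither step decreases $M$. Then transform the scores by the continuous map $t\mapsto\sum_i\mathbb P(S_i\le t)$. This preserves their order almost surely and gives
$$\sum_i\mathbb P(S_i\le t)=t\qquad(0\le t\le N).\tag{12}$$
Fix $y\ge\log k$ and put $T=ke^y$, so that $Te^{-3y}\le e^{-y}$.

*Large thresholds.* Suppose $T<N$. For $t\le N$, each of $V^\pm(t)$ has mean $t/2$. Its variance is at most $(2k+1)t/2$, since its summands are indicators that are independent at distances above $k$.

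Apply Chebyshev's inequality at the distinct points $t=\min\{2^jT,N\}$, $j\ge0$. Outside an event of probability $O(k/T)=O(e^{-y})$, both counts lie in $[t/4,3t/4]$ at all these points. By monotonicity, $V^+(t)/V^-(t)\le6$ for every $t\ge T$.

It remains to treat the thresholds $t=S_i\le T$. Split the units into the window $\{i-k,\dots,i\}$ and its complement.

*Inside the window.* Given $S_j$, the signs $\varepsilon_j,\dots,\varepsilon_{(j+k)\wedge N}$ are independent and fair. By Hoeffding's inequality, more than
$$B=\frac{k+1}2+\sqrt{\frac{3(k+1)y}2}$$
of them are positive with conditional probability at most $e^{-3y}$. By (12), the probability that this happens for some $j$ with $S_j\le T$ is at most $e^{-y}$.

Outside that event, fix $i$ with $S_i\le T$. Let $j$ be the first index in its window with $S_j\le S_i$. Every unit of the window admitted by $S_i$ lies in $\{j,\dots,j+k\}$. The window therefore contributes at most $B$ to $V^+(S_i)$.

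*Outside the window.* Let $O_i^\pm$ be the contributions of the other units to $V^\pm(S_i)$. Condition on the $\omega_j$ in the window and on the tie-breaking noise. This fixes $S_i$. Revealing the remaining $\omega_j$ in order gives a sequential design for the units outside the window. By Lemma 1 with $\lambda=1$, the event
$$\psi(1)O_i^+-O_i^-\ge3y$$
has conditional probability at most $e^{-3y}$. By (12), the probability that it occurs for some $i$ with $S_i\le T$ is at most $e^{-y}$. Otherwise, for all such $i$,
$$\frac{O_i^+}{1+V^-(S_i)}\le\frac{3y+O_i^-}{\psi(1)(1+O_i^-)}\le\frac{3y}{\psi(1)}\le7y.$$

Combining the three steps gives
$$\mathbb P(M>B+7y+6)=O(e^{-y})\qquad(y\ge\log k),$$
with an absolute constant. Integrating this tail bound gives $\mathbb EM\le k/2+O(\sqrt{k\log k})$. ∎

### B.2 Proof of Theorem 5

Under (5), units are ranked in decreasing order of $T_i=\max(X_i,Y_i)+b_i$, and $\varepsilon_i=\operatorname{sign}(X_i-Y_i)$. In this proof only, $V^\pm(t)$ counts nulls with $T_i\ge t$. Constants may depend on $\delta$.

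Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $G=1-\Phi^2$. For a null $i$ and either sign $e$,
$$\mathbb P(T_i\ge t,\ \varepsilon_i=e\mid\text{earlier pairs})=\tfrac12G(t-b_i).$$
We use three standard facts. The function $G$ is log-concave, because the density $2\phi\Phi$ is. Its hazard rate at $x$ is at most $\phi(x)/\{1-\Phi(x)\}\le x_++1$. Finally, $G(x)\le e^{-x^2/2}$ for $x\ge0$.

#### B.2.1 The upper bound

Let there be $N\ge1$ nulls. Put
$$\Lambda=\delta(\sqrt{2\log m}+\delta+1),\quad \eta=1/\log\Lambda,\quad \theta=\log(2-4\eta),\quad\lambda=\log(1/\eta),$$
with $m$ large enough that $0<\eta<1/8$. Define $t_j$ by $G(t_j)=(1+\eta)^{-j}$, so that $t_0=-\infty$. Let $j^*$ be the first $j\ge1$ with $NG(t_j-\delta)\le1$. Set
$$E_j=\exp\{\theta V^+(t_{j-1})-\lambda V^-(t_j)\},\qquad Z=e^{\theta V^+(t_{j^*})}+\sum_{j=1}^{j^*}E_j.$$
By monotonicity of the counts, $\theta V^+(t)-\lambda V^-(t)\le\log Z$ for every $t$. Hence
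$$M\le\frac{\max\{\log Z,\lambda\}}\theta\le\frac{\log(Z+1/\eta)}\theta.\tag{13}$$

We now bound $\mathbb EZ$. Its first term has mean at most $\exp\{NG(t_{j^*}-\delta)/2\}\le2$.

For $E_j$, write $p=G(t_j-b_i)\ge G(t_j)$. Log-concavity and $b_i\ge0$ give $G(t_{j-1}-b_i)\le(1+\eta)p$. The factor contributed by null $i$ therefore has conditional mean at most
$$1+\tfrac p2(1+\eta)(1-4\eta)-\tfrac p2(1-\eta)\le1-\eta p\le e^{-\eta G(t_j)}.$$
Thus $\mathbb EE_j\le\exp\{-\eta NG(t_j)\}$. The indices with $\eta NG(t_j)\ge1$ contribute at most $\sum_{l\ge0}\exp\{-(1+\eta)^l\}=O(1/\eta)$.

For $1\le j<j^*$ we have $G(t_j-\delta)>1/N$, and so $t_j\le\sqrt{2\log m}+\delta$. The hazard bound then gives $NG(t_j)\ge e^{-\Lambda}$. Consequently, at most
$$2+\frac{\Lambda+\log(1/\eta)}{\log(1+\eta)}$$
indices $j\le j^*$ have $\eta NG(t_j)<1$, and each contributes at most one.

It follows that $\mathbb EZ=O(\Lambda\log\Lambda)$. By (13) and Jensen's inequality,
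$$\mathbb EM\le\frac{\log\Lambda+\log\log\Lambda+O(1)}{\log2-O(1/\log\Lambda)}=\tfrac12\log_2\log m+O(\log\log\log m).$$
Now apply (6).

#### B.2.2 The lower bound

Let $r=\lfloor\frac12\log_2\log m-\log_2\log\log m\rfloor$. Make the last $(q-r)_+$ units non-null. There are at most $m/2$ of them, since $\alpha\ge2/m$. Give them Gaussian means so large that, with probability at least $1-1/r$, all are positive and rank ahead of all nulls.

Put $n_0=\lceil me^{-\delta\sqrt{\log m}/4}\rceil$ and $n_j=(2r)^jn_0$. The number of $j\ge1$ with $n_j\le m/2$ is at least a constant times $\sqrt{\log m}/\log r$. For each such $j$, consider the $r$ units with the largest values of $\max(X_i,Y_i)$ among the first $n_j$. Let $A_j$ be the event that all of them are positive and have indices above $n_{j-1}$.

Condition on the signs and the relative order of the first $n_{j-1}$ units. These determine $A_1,\dots,A_{j-1}$. Each of the top $r$ positions belongs to one of those units with conditional probability $1/(2r)$. Signs are independent of maxima, so $A_j$ has conditional probability at least $2^{-r-1}$. Since $2^{-r}\ge\log\log m/\sqrt{\log m}$, there is $c_1>0$ with
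$$\mathbb P(\text{no }A_j\text{ occurs})\le e^{-c_1r/\log r}=O(1/r).$$

Use $b_i=\delta$ up to the first $n_j$ at which $A_j$ occurs, and $b_i=0$ afterwards. This choice depends only on earlier pairs.

It remains to check that later nulls do not displace the top $r$. Let $x=\sqrt{2\log m}+\delta/2$. The probability that some null has $\max(X_i,Y_i)\ge x$ is at most $me^{-x^2/2}=O(1/r)$. The number of $i\le n_0$ with $\max(X_i,Y_i)+\delta\ge x$ is binomial. By the Gaussian tail lower bound, its mean satisfies
$$n_0G(x-\delta)\ge\frac{c_2}{\sqrt{\log m}}\exp\Big\{\Big(\frac1{\sqrt2}-\frac14\Big)\delta\sqrt{\log m}\Big\}$$
for some $c_2>0$. This exceeds $2r$ for large $m$. By Chebyshev's inequality, the count is at least $r$ with probability $1-O(1/r)$.

Thus, with probability $1-O(1/r)$, the final ranking begins with all the non-nulls, followed by $r$ positive nulls. Lemma 2 gives
$$\mathrm{FDR}\ge\{1-O(1/r)\}\min\{1,r/q\}\ge\min\{1,\alpha r\}-O(\alpha),$$
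which is the required lower bound. ∎
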